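\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\spanlin}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lmaxS}{\lambda^{\underline M_S}_{max}}
\newcommand{\lminS}{\lambda^{\underline M_S}_{min}}
\newcommand{\lmaxR}{\lambda^{\underline M_R}_{max}}
\newcommand{\lminR}{\lambda^{\underline M_R}_{min}}
\newcommand{\tol}{\mathtt{tol}}

\title{An Elementary Proof of the A Priori Error Bound\\
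for Randomized Local Model Order Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the a priori error bound
for randomized local model order reduction [A.~Buhr and K.~Smetana 2018], and of
the spectral norm bound for the randomized range finder on which it rests
[N.~Halko et al.\ 2011]. Let $T$ be a linear operator between finite dimensional
real Hilbert spaces with singular values $\sigma_j$. Apply it to a fixed number
$n=k+p$ of functions with independent standard Gaussian coefficients, where
$k\ge0$ and $p\ge1$. We prove that the projection onto the span of the results
approximates $T$ with an expected operator norm error of at most
$\sqrt{\kappa}\,(e\sqrt n/p)(\sum_{j>k}\sigma_j^2)^{1/2}$, where $\kappa$ is the
condition number of the inner product matrix of the source space. This is the
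known bound with one of its two summands and one of its two condition numbers
deleted. The earlier proofs combine a Gaussian comparison theorem with two
results on Wishart matrices. Ours needs none of these: it computes the volume of
an ellipsoid in polar coordinates and applies the inequalities of Hadamard and
Jensen. The same estimate controls the number of iterations of the adaptive range
finder.
\end{abstract}

\section{Introduction}

Multiscale and domain decomposition methods become much cheaper if the solution
of a partial differential equation (PDE) can be approximated on each subdomain or
interface from a small space. For linear elliptic problems the best such spaces
are spanned by singular vectors of a transfer operator $T$
\cite{BabLip11,SmePat16}. To avoid computing these vectors, Buhr and Smetana
\cite{BuhSme18} use the span of local solutions with Gaussian boundary data. Their
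main theoretical result \cite[Proposition~3.2]{BuhSme18}, recalled in
\eqref{eq:known} below, bounds the expected error of this space in terms of the
singular values of $T$. It is obtained by passing to matrices and invoking
\cite[Theorem~10.6]{HMT11}, so that the real work lies in the latter theorem.

In this paper we prove the bound from first principles. As in \cite{BuhSme18}, the
spaces are real and finite dimensional and the number $n=k+p$ of samples is fixed.
The idea is to draw one more sample. The distance from this sample to the span of
the others controls the operator norm of the error. It is also the radius, in a
coordinate direction, of a random ellipsoid in $\RR^{n+1}$. Projecting the
ellipsoid onto a suitable subspace of dimension $p+1$ removes the $k$ largest
singular values. In that subspace the average of the $(p+1)$st power of the radius
is a volume, and Hadamard's inequality bounds the volume. Besides being short,
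this argument gives more than the original one: the summand containing
$\sigma_{k+1}$ disappears, the values $k=0,1$ and $p=1$ are admitted, and the bound
holds for the $p$th moment of the error.

The proof of Halko, Martinsson, and Tropp \cite{HMT11} has four ingredients. A
deterministic estimate reduces the error to a product of a Gaussian matrix, the
pseudoinverse of another one, and the trailing singular values. An inequality of
Chevet and Gordon \cite{Gor85} bounds the norm of this product in terms of two
norms of the pseudoinverse. The Frobenius norm is then obtained from the mean of
the inverse Wishart distribution, and the spectral norm from a tail estimate of
Chen and Dongarra \cite{CheDon05}, which is derived from the joint density of the
Wishart eigenvalues. Witten and Cand\`es \cite{WitCan15} replace the first
ingredient by a monotonicity argument and keep the other three. The treatment in
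\cite[Theorem~11.5]{MarTro20} also relies on Chevet's theorem. None of the four
ingredients is used here.

Several related estimates are known; see \cite{EKN26} for a recent survey. The
mean square bound in \cite[section~2.4]{TroWeb23} and the sharp Frobenius norm
bounds in \cite{EppWeb26} do not yield \eqref{eq:known} directly. For $p=k$ they
multiply $(\sum_{j>k}\sigma_j^2)^{1/2}$ by a factor that is in general of order
one, whereas the factor $e\sqrt n/p$ tends to zero. That this sum alone can
control the operator norm error was shown, in the language of random sections of
ellipsoids, by Hinrichs, Krieg, Novak, Prochno, and Ullrich
\cite[Theorem~3]{HKNPU21}. They obtain the bound
$221\,n^{-1/2}(\sum_{j\ge\lfloor n/4\rfloor}\sigma_j^2)^{1/2}$ with high
probability from estimates for extreme singular values of Gaussian matrices.

The individual devices in our proof have a history. Testing an operator norm with
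a random vector goes back at least to Dixon \cite{Dix83} and underlies the a
posteriori estimators in \cite{HMT11,BuhSme18}. Sankar, Spielman, and Teng
\cite{SST06} combine it with rotational invariance and a distance to a span in
order to bound the inverse of a Gaussian matrix. Rotating the samples so that some
of them have no leading components is a step in \cite[section~2.3]{WitCan15}.
Finally, integrating powers of a radial function to control random sections is
familiar from convex geometry \cite{Sza78,KlaVer07}. Our contribution is to combine
these devices into a direct proof that retains the constant $e\sqrt n/p$.

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} states and
proves the a priori bound and applies it to the adaptive algorithm. In
section~\ref{sec:example} we check on an explicit example that the constant has
the right order, and section~\ref{sec:conclusions} concludes.

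\section{Transfer operators and their optimal approximation spaces}
\label{sec:setting}

Let $S$ and $R$ be finite dimensional real Hilbert spaces and let $T:S\to R$ be
linear. In the application, $S$ consists of finite element boundary data on an
oversampling domain, and $T$ solves the local PDE and restricts the solution to an
interior subdomain or interface. No property of the PDE will be needed.

We denote the singular values of $T$ by $\sigma_j=\sigma_j(T)$, in non-increasing
order and continued by zeros, and we set
\[
\tau_k(T):=\Big(\sum_{j>k}\sigma_j(T)^2\Big)^{1/2}.
\]
The same notation is used for other operators. Recall that
\begin{equation}\label{eq:approxnumbers}
\sigma_j(T)=\min\{\norm{T-F}\,:\,\operatorname{rank}F<j\}.
\end{equation}
In particular, if $P_V$ is the orthogonal projection onto a subspace $V\subset R$
of dimension at most $n$, then $\norm{T-P_VT}\ge\sigma_{n+1}$, with equality for
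the span of the first $n$ left singular vectors.

Fix bases of $S$ and $R$, with inner product matrices $\underline M_S$ and
$\underline M_R$ and extreme eigenvalues $\lminS,\lmaxS$ and $\lminR,\lmaxR$. Let
$D_S:S\to\RR^{N_S}$ map a function to its coefficient vector. The spaces $\RR^d$
always carry the Euclidean norm $|\cdot|$ and the standard basis
$\uv_1,\dots,\uv_d$. Since $\norm{D_S^{-1}x}_S^2=x^t\underline M_Sx$, we have
\begin{equation}\label{eq:coordinates}
\norm{D_S^{-1}}=\big(\lmaxS\big)^{1/2},\qquad
\norm{D_S}=\big(\lminS\big)^{-1/2}.
\end{equation}
A vector or matrix is called \emph{standard Gaussian} if its entries are
independent $\mathcal N(0,1)$ variables.

\section{Range approximation from Gaussian samples}\label{sec:main}

We first describe the random spaces and recall the bound to be proved. The proof
occupies subsection~\ref{sec:apriori}, and subsection~\ref{sec:adaptive} treats
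the stopping rule.

\subsection{The randomized range finder}

Let $r_1,r_2,\ldots\in\RR^{N_S}$ be independent standard Gaussian vectors. After
$n$ iterations, Algorithm~1 of \cite{BuhSme18} has built the space
\begin{equation}\label{eq:space}
R^n:=\spanlin\{TD_S^{-1}r_1,\dots,TD_S^{-1}r_n\}.
\end{equation}
Proposition~3.2 of \cite{BuhSme18} asserts that, for $n\ge4$,
\begin{equation}\label{eq:known}
\E\norm{T-P_{R^n}T}\le
\sqrt{\frac{\lmaxR}{\lminR}\,\frac{\lmaxS}{\lminS}}\;
\min_{\substack{k+p=n\\ k,p\ge2}}
\left[\Big(1+\sqrt{\frac{k}{p-1}}\Big)\sigma_{k+1}
+\frac{e\sqrt n}{p}\,\tau_k(T)\right].
\end{equation}
Here, as in the proof given there, $n$ is a deterministic number of iterations;
one does not condition on the time at which the algorithm stops. For Euclidean
spaces with their standard bases, \eqref{eq:known} is \cite[Theorem~10.6]{HMT11}.

\subsection{A probabilistic a priori bound by a volume argument}
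\label{sec:apriori}

\begin{proposition}[A priori error bound]\label{prop:main}
Let $k\ge0$ and $p\ge1$ be integers, let $n=k+p$, and let $R^n$ be given by
\eqref{eq:space}. Then
\begin{equation}\label{eq:main}
\E\norm{T-P_{R^n}T}\le\big(\E\norm{T-P_{R^n}T}^p\big)^{1/p}
\le\sqrt{\frac{\lmaxS}{\lminS}}\;\frac{e\sqrt n}{p}\,\tau_k(T).
\end{equation}
In particular, \eqref{eq:known} holds.
\end{proposition}

The last assertion follows by minimizing over $k$ and $p$, because the additional
summand in \eqref{eq:known} is non-negative and the additional factor is at least
one. That this factor should be dispensable was anticipated in
\cite[Remark~3.6]{BuhSme18}; it never arises if one works in $R$ without
coordinates. By Markov's inequality, the error exceeds $t$ times the right-hand
side of \eqref{eq:main} with probability at most $t^{-p}$.

To prove Proposition~\ref{prop:main} we collect three properties of ellipsoids in
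Lemma~\ref{lem:radial}, use them to estimate the distance of a new sample from the
old ones in Lemma~\ref{lem:distance}, and evaluate the constants in
Lemma~\ref{lem:moments}.

For a linear map $Y:\RR^d\to R$, the image of the closed unit ball of $R$ under the
adjoint $Y^*$ is a centered, possibly degenerate ellipsoid in $\RR^d$. Its radial
function is
\[
\rho_Y(z):=\max\{t\ge0\,:\,Y^*y=tz\ \text{ for some } y\in R
\text{ with }\norm{y}_R\le1\},\qquad z\ne0.
\]
It is upper semicontinuous in $(Y,z)$, hence measurable, and
$\rho_Y(cz)=\rho_Y(z)/c$ for $c>0$.

\begin{lemma}[Radial function]\label{lem:radial}
For every linear map $Y:\RR^d\to R$ the following holds.
\begin{enumerate}
\item[(i)] $\rho_Y(\uv_d)=\dist(Y\uv_d,\spanlin\{Y\uv_1,\dots,Y\uv_{d-1}\})$.
\item[(ii)] If $U\in\RR^{d\times d'}$ and $U^tz\ne0$, then
$\rho_Y(z)\le\rho_{YU}(U^tz)$. Equality holds if $U$ is a square orthogonal matrix.
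\item[(iii)] If $\theta$ is uniformly distributed on the unit sphere of $\RR^d$,
then $\E\,\rho_Y(\theta)^d\le\prod_{i=1}^d\norm{Y\uv_i}_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The equation $Y^*y=t\uv_d$ says that $y$ is orthogonal to
$Y\uv_1,\dots,Y\uv_{d-1}$ and that $t=(y,Y\uv_d)_R$. Maximizing over
$\norm{y}_R\le1$ gives the distance.

(ii) If $Y^*y=tz$, then $(YU)^*y=tU^tz$. For invertible $U$ the converse holds too.

(iii) In polar coordinates, $\E\,\rho_Y(\theta)^d$ is the volume of the ellipsoid
divided by that of the unit ball of $\RR^d$. This ratio is the product of the
semiaxes, that is, $\det(Y^*Y)^{1/2}$. By Hadamard's inequality, the determinant of
the positive semidefinite matrix $Y^*Y$ is at most the product of its diagonal
entries $\norm{Y\uv_i}_R^2$.
\end{proof}

\begin{lemma}[Distance of a new sample]\label{lem:distance}
Let $A:\RR^N\to R$ be linear, let $n=k+p$ with $k\ge0$, $p\ge1$, and let
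$r_1,\dots,r_n,r\in\RR^N$ be independent standard Gaussian vectors. Denote by $P$
the orthogonal projection onto $\spanlin\{Ar_1,\dots,Ar_n\}$. Then, for $0<q<p+1$,
\begin{equation}\label{eq:distance}
\E\norm{(I-P)Ar}_R^q\le\frac{\E|w|^{-q}}{\E|z|^{-q}}\;\tau_k(A)^q,
\end{equation}
where $w\in\RR^{p+1}$ and $z\in\RR^{n+1}$ are standard Gaussian vectors.
\end{lemma}

\begin{proof}
Both negative moments are finite, as $q<p+1\le n+1$. Put $G:=[r_1,\dots,r_n,r]$ and
take $z$ independent of $G$. For fixed $z\neq0$, choose an orthogonal matrix $Q$
with $Q^tz=|z|\uv_{n+1}$. By (ii), $\rho_{AG}(z)=\rho_{AGQ}(\uv_{n+1})/|z|$. Since
$GQ$ has the same distribution as $G$, property (i) gives
\begin{equation}\label{eq:rotate}
\E\,\rho_{AG}(z)^q=\E|z|^{-q}\;\E\norm{(I-P)Ar}_R^q.
\end{equation}

Next, let $\Pi$ be the orthogonal projection onto the span of the first
$\min\{k,N\}$ right singular vectors of $A$. The variables $\Pi G$, $(I-\Pi)G$, and
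$z$ are independent. We fix the value of $\Pi G$ and average over the other two. As
$\Pi G$ has $n+1$ columns and rank at most $k$, there is a matrix
$U\in\RR^{(n+1)\times(p+1)}$ with orthonormal columns and $\Pi GU=0$. Hence the
$p+1$ columns of
\[
Z:=AGU=A(I-\Pi)GU
\]
are independent and distributed as $A(I-\Pi)g$ for a standard Gaussian $g\in\RR^N$.
Each of them has mean square norm $\tau_k(A)^2$, and so mean norm at most
$\tau_k(A)$. Moreover, $w:=U^tz$ is standard Gaussian in $\RR^{p+1}$ and
independent of $Z$. Write $w=|w|\theta$, where $\theta$ is uniform on the sphere
and independent of $|w|$. Using (ii), Jensen's inequality, and (iii) in turn, we
obtain
\begin{align*}
\E\,\rho_{AG}(z)^q
&\le\E\,\rho_Z(w)^q=\E|w|^{-q}\;\E\,\rho_Z(\theta)^q\\
&\le\E|w|^{-q}\,\big(\E\,\rho_Z(\theta)^{p+1}\big)^{q/(p+1)}\\
&\le\E|w|^{-q}\,\Big(\prod_{i=1}^{p+1}\E\norm{Z\uv_i}_R\Big)^{q/(p+1)}
\le\E|w|^{-q}\,\tau_k(A)^q.
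\end{align*}
The last expression does not depend on the value of $\Pi G$. The bound therefore
holds unconditionally, and \eqref{eq:rotate} yields the claim.
\end{proof}

\begin{lemma}[Gaussian moments]\label{lem:moments}
Let $m_j:=\E|\xi|^j$ for $\xi\sim\mathcal N(0,1)$. With $n$, $p$, $w$, and $z$ as
in Lemma~\ref{lem:distance},
\[
\frac{\E|w|^{-p}}{\E|z|^{-p}}\le\frac{n^{p/2}}{m_p}
\qquad\text{and}\qquad m_p\ge\Big(\frac pe\Big)^{p/2}.
\]
\end{lemma}

\begin{proof}
We have $m_j=\sqrt{2/\pi}\int_0^\infty t^je^{-t^2/2}\,dt$, and integration by parts
gives $m_{j+1}=jm_{j-1}$ for $j\ge1$. The length of a standard Gaussian vector in
$\RR^{j+1}$ has a density proportional to $t^je^{-t^2/2}$. Thus
$\E|w|^{-p}=1/m_p$ and $\E|z|^{-p}=m_{n-p}/m_n$. By the Cauchy--Schwarz inequality,
$m_j^2\le m_{j-1}m_{j+1}=jm_{j-1}^2$. Hence $m_n/m_{n-p}\le n^{p/2}$, which proves
the first inequality.

The second one reads $\log m_p\ge\frac12\int_0^p\log t\,dt$. In this form it holds
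for $p=0$, and for $p=1$ because $2/\pi\ge1/e$. It passes from $j-1$ to $j+1$
since, by concavity of the logarithm,
\[
\log m_{j+1}-\log m_{j-1}=\log j\ge\frac12\int_{j-1}^{j+1}\log t\,dt.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $A:=TD_S^{-1}$ and $P:=P_{R^n}$. If $F$ has rank less than $j$, so does
$FD_S^{-1}$. Hence \eqref{eq:approxnumbers} and \eqref{eq:coordinates} give
$\sigma_j(A)\le(\lmaxS)^{1/2}\sigma_j(T)$, and Lemmas~\ref{lem:distance}
and~\ref{lem:moments} with $q=p$ yield
\begin{equation}\label{eq:testvector}
\E\norm{(I-P)Ar}_R^p\le\Big(\frac{en}{p}\,\lmaxS\Big)^{p/2}\tau_k(T)^p.
\end{equation}
Now fix $r_1,\dots,r_n$ and let $v$ be a leading unit right singular vector of
$(I-P)A$. Then $\norm{(I-P)Ar}_R\ge\norm{(I-P)A}\,|v^tr|$, and
$v^tr\sim\mathcal N(0,1)$. Averaging first over $r$ and then over $r_1,\dots,r_n$
shows that
\[
m_p\,\E\norm{(I-P)A}^p\le\E\norm{(I-P)Ar}_R^p.
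\]
Finally, $\norm{T-PT}\le(\lminS)^{-1/2}\norm{(I-P)A}$ by \eqref{eq:coordinates}.
Together with $m_p\ge(p/e)^{p/2}$ these three estimates give
\[
\E\norm{T-PT}^p\le
\Big(\frac{\lmaxS}{\lminS}\cdot\frac ep\cdot\frac{en}{p}\Big)^{p/2}\tau_k(T)^p.
\]
This is the second inequality in \eqref{eq:main}. The first is Jensen's inequality.
\end{proof}

\begin{remark}
For $p\ge2$ we may also take $q=2$ in Lemma~\ref{lem:distance}. The left-hand side
of \eqref{eq:distance} is then the mean square Frobenius norm of $(I-P)A$, and the
constant equals $(n-1)/(p-1)=1+k/(p-1)$. So the same lemma contains the Frobenius
norm bound \cite[Theorem~10.5]{HMT11}.
\end{remark}

\subsection{A bound for the number of iterations}\label{sec:adaptive}

The adaptive algorithm of \cite{BuhSme18} draws $n_t$ further standard Gaussian
vectors $r'_1,\dots,r'_{n_t}$, independent of each other and of the $r_i$. Given a
tolerance $\tol>0$ and a constant $c_{\mathrm{est}}>0$, which is chosen there from
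the admissible failure probability, it stops after
\[
\nu:=\min\Big\{j\ge0\,:\,c_{\mathrm{est}}\max_{1\le i\le n_t}
\norm{(I-P_{R^j})TD_S^{-1}r'_i}_R\le\tol\Big\}
\]
iterations. The norms in this criterion are exactly those estimated in
\eqref{eq:testvector}.

\begin{corollary}[Number of iterations]
For integers $k\ge0$, $p\ge1$ and $n=k+p$,
\[
\mathbb P(\nu>n)\le n_t\left(\frac{c_{\mathrm{est}}}{\tol}
\sqrt{\frac{en}{p}\,\lmaxS}\;\tau_k(T)\right)^p.
\]
\end{corollary}

\begin{proof}
If $\nu>n$, then $\norm{(I-P_{R^n})TD_S^{-1}r'_i}_R>\tol/c_{\mathrm{est}}$ for some
$i$. Apply a union bound, Markov's inequality, and \eqref{eq:testvector}.
\end{proof}

\section{An analytic test case}\label{sec:example}

To see how much is lost in Proposition~\ref{prop:main}, we consider an operator
with two distinct singular values, a type of example also used in
\cite{WitCan15,EppWeb26}. Let $n=k+p$, let $S=R=\RR^{n+1}$ with the standard basis,
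and let $T$ be diagonal with $k$ entries equal to $L\ge1$ and $p+1$ entries equal
to one. Then $\tau_k(T)=\sqrt{p+1}$.

Almost surely $r_1,\dots,r_n$ span a hyperplane. Its unit normal $\theta$, taken
with a random sign, is uniform on the sphere. The unit vector
$y=T^{-1}\theta/|T^{-1}\theta|$ is orthogonal to $R^n$, so
$\norm{T-P_{R^n}T}\ge|Ty|=1/|T^{-1}\theta|$. By Jensen's inequality,
\[
\frac{\E\norm{T-P_{R^n}T}}{\tau_k(T)}
\ge\frac{(\E|T^{-1}\theta|^2)^{-1/2}}{\sqrt{p+1}}
=\sqrt{\frac{n+1}{(kL^{-2}+p+1)(p+1)}}
\;\xrightarrow{L\to\infty}\;\frac{\sqrt{n+1}}{p+1}.
\]
Consequently, for every $k\ge0$ and $p\ge1$, the constant $e\sqrt n/p$ in
\eqref{eq:main} exceeds the best possible one by a factor of at most $e(1+1/p)$.

\section{Conclusions}\label{sec:conclusions}

For a fixed number of Gaussian samples and finite dimensional real Hilbert spaces,
we have derived the a priori error bound of \cite{BuhSme18} from rotational
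invariance and the volume of an ellipsoid. The argument shows that the summand
containing $\sigma_{k+1}$ and the condition number of the range space can be
omitted, and the remaining constant $e\sqrt n/p$ is optimal up to a factor of at
most $2e$. Since the proof passes through the residual of a test vector, it also
bounds the number of iterations of the adaptive algorithm. Rotational invariance
is used in an essential way, and we make no claim about structured or sparse
random samples.

\end{document}
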